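# On the Complexity of Bethe Free Energy Optimization with a Small Condition Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the pseudo-marginals on a condition set makes Bethe free energy minimization convex. We ask how hard the original problem is when one or two binary nodes already form a condition set, so that exact inference is easy. We show that, up to scale and an additive constant, the optimal value of the convex subproblem can imitate any efficiently computable smooth function of the fixed marginals, with exponentially small gradient error. With one conditioned node, an approximate stationary point can be found in polynomial time, but global minimization is NP-hard. With two, finding any approximate stationary point is CLS-hard. The hard models consist of a path and the conditioned nodes, with positive potentials and a bounded number of states.

## 1 Introduction

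The Bethe approximation replaces probabilistic inference by a nonconvex minimization whose stationary points are the fixed points of Belief Propagation (BP) (Yedidia, Freeman, & Weiss 2005). The Unified Propagation and Scaling algorithm (Teh & Welling 2001) attacks it by fixing the pseudo-marginals on a set of nodes that meets every cycle, which leaves a convex subproblem. Su calls such a set a *condition set*. His convex relaxation method cycles through condition sets with empty intersection, and he shows that its cluster points are stationary (Su 2010).

If a condition set consists of one binary node, then a single real number carries all the nonconvexity. Exact inference needs only two computations on a forest (Pearl 1988). Is the Bethe problem easy too?

Earlier results suggest that it might be. Binary models with two independent cycles have a unique BP fixed point unless they are equivalent to attractive models (Watanabe & Fukumizu 2009). Weller and Jebara reduce the approximate global minimization of a binary model to a discrete problem on the same graph, which takes time polynomial in $1/\varepsilon$ at bounded tree-width (Weller & Jebara 2014a). Shin finds approximate fixed points of sparse binary models in time polynomial in $1/\varepsilon$ (Shin 2014). For general binary models, Watanabe counts fixed points and constructs fixed point sets of complicated topology (Watanabe 2026a; 2026b). We know of no hardness result for the Bethe problem at bounded tree-width.

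We obtain the following classification. Here "polynomial" refers to the bit size of the model and $\log(1/\varepsilon)$. The class CLS (Daskalakis & Papadimitriou 2011) equals PPAD $\cap$ PLS (Fearnley et al. 2023).

| Condition set | Exact inference | $\varepsilon$-fixed point of BP | Bethe minimum within $\varepsilon$ |
|---|---|---|---|
| empty | polynomial | polynomial | polynomial |
| one binary node | polynomial | polynomial | NP-hard |
| two binary nodes | polynomial | CLS-hard | NP-hard |

The approximation can thus be harder than the problem it approximates. With one conditioned node, it is NP-hard even to decide whether that node's optimal pseudo-marginal is at most $0.4$ or at least $0.6$. The lower bounds all follow from one universality result, Theorem 5.4.

Several ingredients come from elsewhere. One concave direction is known to make quadratic programming NP-hard (Pardalos & Vavasis 1991). Geometrically decreasing weights encode circuits in objectives in (Fearnley et al. 2025). Storing many bits in one real register appears in (Siegelmann & Sontag 1995; Deligkas, Fearnley, & Savani 2020), and function approximation by bit extraction in (Yarotsky 2018; Fearnley et al. 2023). We also use the viewpoints of Bernoulli factories (Nacu & Peres 2005) and geometric programming (Duffin, Peterson, & Zener 1967). The difficulty particular to our problem is that the entropy terms have prescribed weights and are exponentially larger than the function being encoded. They must be cancelled without enlarging the condition set.

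Section 2 reduces the Bethe problem to the condition set, and Section 3 gives the algorithms. Section 4 expresses smooth functions as programs with few registers. Section 5 turns these programs into graphical models. Section 6 derives the lower bounds, and Section 7 discusses their scope.

## 2 Bethe Approximation

Consider a pairwise Markov random field on a graph $(V,E)$ without isolated nodes. The edge potentials $\psi_{uv}$ are positive rationals written in binary, and node potentials are absorbed into them. On locally consistent pseudo-marginals $q$, the Bethe free energy is

$$F_b(q)=\sum_{uv\in E}\sum_{x_u,x_v}q_{uv}\log\frac{q_{uv}}{\psi_{uv}}+\sum_{v\in V}(\deg v-1)H(q_v),$$

where $H$ is entropy. A condition set is a set of nodes whose deletion leaves a forest. Throughout, $\{u_1,\dots,u_k\}$ is a condition set of binary nodes, and $k$ is a constant.

**Definition** The *reduced free energy* $\Phi(p)$ is the minimum of $F_b(q)$ subject to $q_{u_r}(1)=p_r$ for $r=1,\dots,k$.

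This is the optimal value of the convex subproblem. For one node in an attractive binary model it is studied in (Weller & Jebara 2014b). Clearly $\min\Phi=\min F_b$, and every local minimum of $\Phi$ gives one of $F_b$.

Split each $u_r$ into leaves, one per incident edge. Let $J_r$ be the set of these *copies*, let $J=\bigcup_rJ_r$, and let $n=|J|$. The split graph is a forest. For $z\in\{0,1\}^J$, let $W(z)$ be the total weight of its configurations in which the copies take the values $z$.

More generally, call any nonnegative function $W$ on $\{0,1\}^J$ a *gadget*. It is *full* if its support affinely spans $\mathbb R^J$. Put $\bar p_j=p_r$ for $j\in J_r$, and

$$Z(\lambda)=\sum_zW(z)e^{\langle\lambda,z\rangle},\qquad \Pr\nolimits_\lambda(z)=\frac{W(z)e^{\langle\lambda,z\rangle}}{Z(\lambda)},\qquad \ell(x)=\log\frac{x}{1-x}.$$

For a full gadget, $\log Z(\lambda)-\langle\lambda,\bar p\rangle$ is strictly convex. Its minimizer $\lambda(p)$, when it exists, is characterized by $\mathbb E_\lambda z=\bar p$. Define the *force* of the gadget by

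$$h_r(p)=\sum_{j\in J_r}\big(\lambda_j(p)-\ell(p_r)\big).$$

Forces add when gadgets on disjoint sets of copies are multiplied. The first proposition is the usual duality for the subproblem (Teh & Welling 2001).

**Proposition 2.1.** *The function $\Phi$ is continuous on $[0,1]^k$. In the interior,*

$$\partial_r\Phi(p)=\ell(p_r)+h_r(p),\qquad |\lambda_j(p)-\ell(\bar p_j)|\le b,\tag{1}$$

*where $b=\sum_{e\in E}\log(\max\psi_e/\min\psi_e)$. In particular, every minimum of $\Phi$ is interior.*

*Proof.* The function $F_b$ equals the Bethe free energy of the split forest plus $\sum_r(|J_r|-1)H(p_r)$. The Bethe approximation is exact on a forest, so convex duality gives

$$\Phi(p)=\sum_r(|J_r|-1)H(p_r)+\sup_\lambda\big[\langle\lambda,\bar p\rangle-\log Z(\lambda)\big].\tag{2}$$

The last term is a finite closed convex function on a cube, hence continuous. Since $W>0$, the supremum is attained for interior $p$. Differentiating, with $H'=-\ell$, gives the first formula.

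Any two values of $W$ have ratio at most $e^b$. The log-odds of $z_j$ under $\Pr_\lambda$ therefore differ from $\lambda_j$ by at most $b$. So $h_r$ is bounded, and $\partial_r\Phi$ is negative near $p_r=0$ and positive near $p_r=1$. □

We will often perturb a convex problem.

**Proposition 2.2.** *(a) Let $A,\tilde A$ be smooth convex functions, and let $x^*$ minimize $A$. Suppose that $\nabla^2A\succeq cI$ and $\|\nabla\tilde A-\nabla A\|\le\tau<c$ on the unit ball around $x^*$. Then $\tilde A$ has a minimizer, and every minimizer is within $\tau/c$ of $x^*$.*

*(b) Let $W$ be full, with nonzero values in $[2^{-b},2^b]$, and suppose $\|\lambda(p)\|\le b$. There is $R=2^{\mathrm{poly}(n,b)}$ with the following property. If the values of $W$ and the entries of $\bar p$ change by at most $\tau<1/R$, with $W$ remaining nonnegative, then the minimizer still exists and moves by at most $R\tau$.*

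*Proof.* (a) On a sphere of radius $\rho\in(\tau/c,1]$ around $x^*$, the outward derivative of $\tilde A$ is at least $c\rho-\tau>0$.

(b) Take affinely independent points $z^0,\dots,z^n$ of the support. The Hessian of $\log Z$ is the covariance of $z$, which dominates

$$\sum_{i=1}^n\Pr\nolimits_\lambda(z^0)\Pr\nolimits_\lambda(z^i)(z^i-z^0)(z^i-z^0)^T.$$

A nonsingular $n\times n$ integer matrix with bounded entries has least singular value $2^{-O(n\log n)}$, because its determinant has modulus at least 1. Hence (a) applies with $c=2^{-\mathrm{poly}(n,b)}$. On the unit ball the gradient changes by at most $2^{\mathrm{poly}(n,b)}\tau$. □

We write $O^*(x)$ for a quantity of modulus at most $2^Px$, where $P$ is polynomial in the bit size of the objects fixed before $x$. Such bounds are uniform over the stated range of $p$. A parameter chosen "small enough" against them needs only polynomially many bits.

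For positive messages $m$, let

$$\hat m_{u\to v}(x_v)=\sum_{x_u}\psi_{uv}(x_u,x_v)\prod_{v'\sim u,\ v'\ne v}m_{v'\to u}(x_u).$$

Call $m$ an *$\varepsilon$-fixed point* if on every directed edge $\log(m/\hat m)$ has oscillation (maximum minus minimum) at most $\varepsilon$. For binary models and small $\varepsilon$ this is the notion of (Shin 2014), up to a constant factor.

**Proposition 2.3.** *(a) For small enough $\varepsilon$, the beliefs $p$ of an $\varepsilon$-fixed point on the condition set satisfy $\|\nabla\Phi(p)\|=O^*(\varepsilon)$.*

*(b) At rational interior $p$, the quantities $\Phi(p)$ and $\nabla\Phi(p)$ can be approximated in time polynomial in the input size and the number of digits. If $\|\nabla\Phi(p)\|_\infty\le\varepsilon/2$, an $\varepsilon$-fixed point can be computed in polynomial time.*

*Proof.* (a) Let $\eta_j$ be the log-odds of the message entering $u_r$ through copy $j$. These are polynomially bounded, and $\ell(p_r)=\sum_{j\in J_r}\eta_j$. Put $\lambda_j=\ell(p_r)-\eta_j$, so that

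$$\sum_{j\in J_r}\lambda_j=(|J_r|-1)\ell(p_r).\tag{3}$$

The messages form an $\varepsilon$-fixed point on the split forest with fields $\lambda_j$ on the copies. Oscillations of logarithmic errors at most add under products, and do not grow under multiplication by a positive matrix. Every message is therefore within $|E|\varepsilon$ of the exact forest message. Hence $\|\mathbb E_\lambda z-\bar p\|_\infty\le|E|\varepsilon$. Proposition 2.2 gives $\lambda-\lambda(p)=O^*(\varepsilon)$, and the claim follows from (1) and (3).

(b) The function $\log Z$ and its gradient are computed by sum-product on the forest. The minimizer is bounded by (1), and the Hessian near it is bounded below as in Proposition 2.2. The ellipsoid method (Grötschel, Lovász, & Schrijver 1988) thus approximates $\lambda(p)$, and with it (1) and (2).

Take the exact forest messages for the fields $\lambda(p)$. They satisfy $\eta_j+\lambda_j(p)=\ell(p_r)$, so

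$$\sum_{i\in J_r\setminus\{j\}}\eta_i-\lambda_j(p)=-\partial_r\Phi(p).$$

Only equations for messages leaving some $u_r$ can fail, and they fail by at most $\varepsilon/2$. Accurate rounding adds at most $\varepsilon/2$. □

## 3 Optimization over the Condition Set

The upper bounds follow by searching over $p$ directly. The second is a mesh argument like that of (Weller & Jebara 2014a).

**Proposition 3.1.** *If $k=1$, an $\varepsilon$-fixed point can be found in time polynomial in the model size and $\log(1/\varepsilon)$. For every fixed $k$, $\min F_b$ can be found within $\varepsilon$ in time polynomial in the model size and $1/\varepsilon$.*

*Proof.* Let $k=1$. By (1), there is $a=2^{-\mathrm{poly}}$ with $\Phi'(a)<0<\Phi'(1-a)$. By Proposition 2.2, $\Phi'$ is $2^{\mathrm{poly}}$-Lipschitz on $[a,1-a]$. Bisect this interval, estimating $\Phi'$ at each midpoint within $\varepsilon/8$. If the estimate has modulus at most $\varepsilon/4$, stop and apply Proposition 2.3(b). Otherwise its sign is correct, and we keep the half with a sign change. The Lipschitz bound forces a stop after polynomially many steps.

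For the second claim, (1) gives $|\partial_r\Phi|\le|\ell(p_r)|+nb$. So $\Phi$ varies by $O(\Delta(nb+\log(1/\Delta)))$ on a cube of side $\Delta\le1/2$. It suffices to evaluate $\Phi$ on a grid of polynomial size. □

## 4 Programs with Few Registers

A *smooth instance* on a box is a $C^1$ function $f$, a number $L\ge1$ written in binary, and an evaluation routine. The number $L$ bounds $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. The routine approximates $f$ and $\nabla f$ at rational points. Its running time is bounded by a fixed polynomial in the size of the instance, the size of the point and the number of digits.

Fix $\Omega=[\delta,1-\delta]^k$ with $0<\delta\le1/8$. An *arithmetic program* starts with $p_1,\dots,p_k$ in its first registers and zero in the others. Each instruction overwrites a register with a rational constant, or with the sum or product of two registers. The program is *$U$-bounded* if all its values have modulus at most $U$ for $p\in\Omega$.

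**Proposition 4.1.** *Given a smooth instance $g$ on $\Omega$ and $\eta>0$, one can construct in polynomial time an integer $U$ and a $U$-bounded arithmetic program whose output is within $\eta$ of $g$ in $C^1(\Omega)$. The number of registers depends only on $k$.*

*Proof.* After an affine change of variables the domain is $[0,1]^k$. Let $\Delta=2^{-m}$, with $m$ chosen at the end. For $c\in\{0,1\}^k$, call $x$ *$c$-safe* if it is within $3\Delta/4$, in each coordinate, of a point $x^c$ of $\Delta(c+2\mathbb Z^k)$. This point then lies in the unit cube.

*Local approximations.* A Boolean circuit of polynomial size maps the index of $x^c$ to the coefficients of the first-order Taylor polynomial of $g$ at $x^c$, with accuracy $\Delta^2$. We first evaluate it using affine instructions and thresholds $[u>0]$.

Repeating $\beta\leftarrow[u-\frac12>0]$, $u\leftarrow2u-\beta$ extracts binary digits. At a safe input, the index in coordinate $r$ consists of the first $m$ digits of $(x_r-\Delta c_r+\Delta)/2$. Store the values $\beta_1,\dots,\beta_Q$ of the circuit's wires in one register, as $\sum_j\beta_j2^{-j}+2^{-Q-1}$. A wire is written by addition and read by digit extraction from a copy. A NAND gate is a threshold, and the output coefficients are affine in the wires.

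This uses a bounded number of registers. At safe inputs every threshold argument has modulus at least $2^{-\mathrm{poly}}$. Since the other instructions are affine, all values are bounded by some $U_0=2^{\mathrm{poly}}$, even if the thresholds return arbitrary numbers in $[0,1]$.

The odd polynomial $\phi(u)=(3u-u^3)/2$ maps $[-1,1]$ increasingly onto itself. It satisfies $\phi(u)\ge11u/8$ on $[0,\frac12]$. On $[0,1]$ it satisfies $1-\phi(u)\le\frac32(1-u)^2$ and $\phi'(u)\le\min\{\frac32,3(1-u)\}$. For $\mu\le|u|\le1$, its $K$-th iterate therefore obeys

$$|\phi^K(u)-\operatorname{sgn}u|,\ \ |(\phi^K)'(u)|\ \le\ 2^K\exp(-2^{K-K_0})\tag{4}$$

for $K\ge K_0$, where $K_0=O(\log(2/\mu))$.

Replace each threshold by $(1+\phi^K(u/U_0))/2$. All gradients in the resulting program are at most $2^{K\cdot\mathrm{poly}}$, whereas (4) is doubly exponentially small in $K$. Choose $K$ polynomially large. At a safe input, induction along the program shows that every threshold argument keeps half its margin. By (4), the computed coefficients are then correct within $O(\Delta^2)$ and have gradients at most $\Delta^2$.

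Let $T_c(x)$ be the affine function with these coefficients, evaluated at $x$. At $c$-safe points,

$$|T_c-g|=O(L\Delta^2),\qquad\|\nabla T_c-\nabla g\|=O(L\Delta).\tag{5}$$

On the whole cube, $\|T_c-g\|_{C^1}\le2^S$, where $S\ge m$ is polynomial in $m$ and the instance size.

*Partition of unity.* From the Taylor series of $\cos\pi x$, obtain a rational polynomial that is bounded by 1 on $[0,1]$ and is within $\Delta^4$ of $\cos\pi x$ in $C^1$. Evaluate it by Horner's rule, and then apply $u\mapsto2u^2-1$ exactly $m$ times. This iterate is the Chebyshev polynomial of degree $1/\Delta$, whose first two derivatives on $[-1,1]$ are at most $\Delta^{-2}$ and $\Delta^{-4}$. The result $\chi$ therefore satisfies

$$|\chi|\le1,\qquad|\chi(x)-\cos(\pi x/\Delta)|\le\Delta^2,\qquad|\chi'|=O(1/\Delta).$$

Put

$$\omega_c(x)=\prod_r\tfrac12\big(1+(-1)^{c_r}\phi^{K'}(\chi(x_r))\big).$$

These functions are nonnegative and sum to 1. If $x$ is not $c$-safe, then $(-1)^{c_r}\chi(x_r)\le-\frac12$ for some $r$. By (4), a choice $K'=\log_2S+O(1)$ makes $\omega_c$ and $\|\nabla\omega_c\|$ at most $\Delta2^{-S}$ at such points. Everywhere, $\|\nabla\omega_c\|=O(S/\Delta)$.

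Output $\sum_c\omega_cT_c$. By (5), the error $\sum_c\omega_c(T_c-g)$ has $C^1$ norm $O(SL2^{-m})$. This is at most $\eta$ for a polynomially large $m$. □

We next remove the need for negative coefficients. A *coin program* has registers $v_1,\dots,v_w\in[-1,1]$, starting at $v^0=(2p_1-1,\dots,2p_k-1,0,\dots,0)$. Step $i=1,\dots,N$ sets

$$v^i_a=\mathbb E\,\rho^i_a(\xi),\qquad a=1,\dots,w.$$

Here $\xi$ consists of independent signs $\xi_{b1},\xi_{b2},\xi_{b3}$ of mean $v_b^{i-1}$ for each register $b$, and $\rho_a^i$ takes rational values in $[-1,1]$. Each step is a polynomial map.

**Proposition 4.2.** *Given a smooth instance $g$ on $\Omega$ and $\eta>0$, one can construct in polynomial time an integer $U$ and a coin program with*

$$\|16Uv_1^N-g\|_{C^1(\Omega)}\le\eta,\qquad |v_a^i|\le\tfrac12\quad(i\ge1,\ p\in\Omega).$$

*The number $w$ depends only on $k$.*

*Proof.* Take the program of Proposition 4.1 with accuracy $\eta/2$, and enlarge $U$ to a power of 2. Let $S$ be its length. While values stay below $2U$, an instruction amplifies perturbations by at most $4U$. So all values have modulus at most $2U$ for complex inputs within $(4U)^{-S}$ of $\Omega$.

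Store every value divided by $16U$. The first coin step loads the scaled inputs. A multiplication becomes a multiplication followed by $\log_2(16U)$ doublings. All scaled values have modulus at most $1/8$ on the complex neighborhood.

Constants, copies and products are coin steps. To form a sum $\sigma=v_a+v_b$, set a spare register $x$ to zero and repeat

$$x\leftarrow x+\tfrac18(\sigma-x)(1-x^2).$$

This is the coin step with

$$\rho=\tfrac12(\xi_{x1}+\xi_{x2})+\tfrac18(\xi_{a1}+\xi_{b1}-\xi_{x3})(1-\xi_{x1}\xi_{x2}).$$

Indeed $|\rho|=1$ if $\xi_{x1}=\xi_{x2}$, and $|\rho|\le3/4$ otherwise.

The step multiplies $x-\sigma$ by $(7+x^2)/8$. For complex $|\sigma|\le1/4$, it therefore preserves $|x-\sigma|\le1/4$ and $|x|\le1/2$, and contracts the error by $29/32$. Earlier errors at most double at each scaled instruction. Polynomially many repetitions thus give any prescribed exponential accuracy on the complex neighborhood. Cauchy's estimate gives the $C^1$ bound. □

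## 5 Universality Analysis

A *$k$-fan* is a path together with binary nodes $u_1,\dots,u_k$, each path node being adjacent to exactly one $u_r$. The $u_r$ form a condition set. A 1-fan is outerplanar. A 2-fan is planar and has tree-width at most 3.

A *chain* is a gadget $W(z)=M_1(z_1)\cdots M_n(z_n)$, where the $M_j$ are nonnegative rational matrices of bounded dimensions, $M_1$ is a row and $M_n$ is a column. Every chain arises from a fan with nonnegative potentials. The $j$-th path node has states $(a,a')$, its edge to the conditioned node has potential $M_j(z_j)_{aa'}$, and the path edges force adjacent indices to agree.

To *soften* a chain, replace every zero in these potentials by $\tau>0$. This increases each value of $W$ by $O^*(\tau)$. Joining two paths by an edge of constant potential multiplies their gadgets, so their forces add.

We first encode the coin program of Proposition 4.2 in a convex problem. For variables $y=(y_{b+},y_{b-})_{b\le w}$, put

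$$P^i_{a\pm}(y)=\sum_\xi\frac{1\pm\rho^i_a(\xi)}2\prod_{b=1}^w\prod_{j=1}^3y_{b,\xi_{bj}}.$$

These polynomials have nonnegative coefficients, and $P^i_{a+}+P^i_{a-}=\prod_b(y_{b+}+y_{b-})^3$. The numbers $Y^i_{a\pm}(p)=(1\pm v^i_a)/2$ satisfy $Y^i=P^i(Y^{i-1})$, and are at least $1/4$ for $i\ge1$.

Set $y^0=Y^0(p)$, whose entries are $p_r$, $1-p_r$ and $1/2$. For layers of positive variables $y^1,\dots,y^N$ and $0\le\kappa<(6w)^{-N}$, define

$$G_\kappa(p,y)=\sum_{i=1}^N(6w)^{-i}\sum_{a,\pm}\frac{P^i_{a\pm}(y^{i-1})^2}{y^i_{a\pm}}+(6w)^{-N}\sum_{a,\pm}y^N_{a\pm}+\kappa(y^N_{1+}-y^N_{1-}).$$

This is a sum of monomials with positive coefficients, so it is convex in $\log y$. Its exponents lie in $\{-1,\dots,6\}$. Choosing one monomial from each $(P^i_{a\pm})^2/y^i_{a\pm}$ gives a triangular exponent matrix with diagonal $-1$. Thus the exponent vectors span.

The minimizer of $G_0$ runs the program, while its minimum value does not depend on the input. This is what makes a small reward on the output visible.

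**Proposition 5.1.** *Let $C=w\big(\sum_{i=1}^N(6w)^{-i}+(6w)^{-N}\big)$. For small enough $\kappa$ and $p\in\Omega$, the function $G_\kappa(p,\cdot)$ has a unique minimizer $y(p)=Y(p)+O^*(\kappa)$. Its minimum satisfies*

$$V(p)=C+\kappa v_1^N(p)+O^*(\kappa^2)\quad\text{in }C^1(\Omega).$$

*Proof.* Put $\sigma^i_a=y^i_{a+}+y^i_{a-}$ and $S_i=\sum_a\log\sigma_a^i$, so that $S_0=0$. By Cauchy–Schwarz and $x\ge1+\log x$,

$$\sum_{a,\pm}\frac{P^i_{a\pm}(y^{i-1})^2}{y^i_{a\pm}}\ge\sum_a\frac{e^{6S_{i-1}}}{\sigma^i_a}\ge w+6wS_{i-1}-S_i.$$

Also $\sum_{a,\pm}y^N_{a\pm}\ge w+S_N$. The weighted sum telescopes to $G_0\ge C$, with equality at $y=Y(p)$.

Write $y=Y(p)e^x$ coordinatewise, and let $A(p,x)=G_0(p,Y(p)e^x)$. Its Hessian in $x$ is the sum, over monomials, of the monomial's value times the outer product of its exponent vector. The triangular matrix above bounds this Hessian below by $2^{-\mathrm{poly}}I$ for $\|x\|\le2$. By Proposition 2.2(a), $G_\kappa$ is minimized at $x=O^*(\kappa)$.

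For every $p$ we have $A(p,0)=C$ and $\nabla_xA(p,0)=0$. The first derivatives of $Y$ are $2^{O(N)}$. Hence both $A-C$ and $\nabla_pA$ are $O^*(\|x\|^2)$. The remaining term of $G_\kappa$ is

$$\kappa\big(Y^N_{1+}e^{x^N_{1+}}-Y^N_{1-}e^{x^N_{1-}}\big).$$

Its value and its $p$-gradient differ from those of $\kappa v_1^N$ by $O^*(\kappa\|x\|)$. By the envelope theorem, $\nabla V$ is the $p$-gradient of the sum of these two parts at the minimizing $x$. □

We now make the multipliers of a chain solve this convex problem.

**Proposition 5.2.** *Given a smooth instance $f$ on $\Omega$ and $\eta>0$, one can construct in polynomial time a softened chain, a rational $\gamma\in(0,1]$ and integers $0\le D_r\le|J_r|$ such that*

$$|h_r(p)+D_r\ell(p_r)-\gamma\,\partial_rf(p)|\le\gamma\eta\qquad(p\in\Omega).$$

*Proof.* Let $\nu(p)=(p_1(1-p_1))^{2w}$. The function $g=-f/\nu$ is a smooth instance on $\Omega$, of size polynomial in that of $f$ and in $\log(1/\delta)$. Apply Proposition 4.2 to $g$ with accuracy $\eta'$, and form $G_\kappa$. We may assume $N\ge2$.

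*Construction.* The copies are divided into blocks. Each variable $y^i_{a\pm}$ with $i\ge1$ gets a *large block* of 28 copies of $u_1$, split into two halves of 14. There are also blocks consisting of a single copy. We define a list of *terms*. Term $m$ has a coefficient $c_m>0$, a set $\mathcal B_m$ of blocks, and allowed patterns on those blocks.

Each monomial of $G_\kappa$, in the variables $y$, $p_r$ and $1-p_r$, gives a term with the same coefficient.

- Choose two consecutive layers among $1,\dots,N$ that contain its $y$-variables. The term uses all $4w$ large blocks of these layers.
- On a large block whose variable has exponent $\alpha$, possibly zero, it allows the patterns with $7+\alpha$ ones in the first half and $7-\alpha$ in the second.
- For each factor $p_r$ or $1-p_r$, it uses a new single copy of $u_r$, with pattern 1 or 0 respectively.

Take also $4w$ new single copies of $u_1$. For every pattern on them except $1^{2w}0^{2w}$, add a term of coefficient $C$.

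Let $W_0$ be the indicator that $z$ is constant on every block. Let $W_m$ be the indicator that $z$ is allowed by term $m$ on $\mathcal B_m$ and is constant on every other block, divided by the number of patterns allowed on $\mathcal B_m$. For small $t>0$, put

$$W=W_0+t\sum_mc_mW_m.$$

List the single copies first and then the large blocks, layer by layer. The blocks of each term lie in an interval, and a bounded number of these intervals cover any position. A weighted automaton can compute $W$ by activating at most one term. It remembers which term is active, or whether one has already finished, together with bounded information about the current block. So $W$ is a chain.

The chain is full. Suppose a linear functional is constant on its support. By $W_0$, its coefficients sum to zero on every block. Since $0<7\pm\alpha<14$, permuting patterns shows that they are constant on each half-block. They are therefore $\pm e_B$ on the halves of a large block $B$. The terms now force $(e_B)$ to be orthogonal to all exponent vectors, so the functional is zero.

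*The multipliers.* By convexity and symmetry, it suffices to minimize $\log Z-\langle\lambda,\bar p\rangle$ over $\lambda$ that are constant on half-blocks. Write $\lambda_j=s_B/28\pm\frac12\log y_B$ on the halves of a large block, and $\lambda_j=s_B$ on a single copy. Let $\pi_B=\ell^{-1}(s_B)$, and let $p_B$ be the value of $\bar p$ on $B$.

Let $\theta_{mB}\in\{0,\frac12,1\}$ be the fraction of ones that term $m$ puts on $B$, and let $\alpha_m$ be its vector of $y$-exponents. Then

$$\log Z-\langle\lambda,\bar p\rangle=\sum_B\big[\log(1+e^{s_B})-p_Bs_B\big]+\log\Big(1+t\sum_mT_m\Big),\tag{6}$$

$$T_m=c_m\,y^{\alpha_m}\prod_{B\in\mathcal B_m}\pi_B^{\theta_{mB}}(1-\pi_B)^{1-\theta_{mB}}.$$

When $\pi_B=p_B$ for all $B$, the construction gives

$$\sum_mT_m=\nu G_\kappa(p,y)+C(1-\nu).\tag{7}$$

The first sum in (6) is coercive in $s$. The last term is nonnegative, and for bounded $s$ it is coercive in $\log y$, because $G_\kappa$ is. So a minimizer exists. At it, $y$ minimizes $\sum_mT_m$, whence $\sum_mT_m\le\sum_mc_m$ by comparison with $y=\mathbf1$. Stationarity in $s_B$ reads

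$$\pi_B-p_B=-\frac{t\sum_{m:B\in\mathcal B_m}(\theta_{mB}-\pi_B)T_m}{1+t\sum_mT_m}.\tag{8}$$

Thus $\pi_B=p_B+O^*(t)$. The coefficients of $\sum_mT_m$, as a function of $y$, differ from those of (7) by factors $1+O^*(t)$. Proposition 2.2(a) gives $y=y(p)+O^*(t)$. Substituting in (8),

$$s_B-\ell(p_B)=-t\sum_{m:B\in\mathcal B_m}\frac{\theta_{mB}-p_B}{p_B(1-p_B)}\,T_m+O^*(t^2),$$

where $T_m$ is now evaluated at $\pi_B=p_B$ and $y=y(p)$.

The sum on the right is the derivative of $\sum_mT_m$ in $\pi_B$. Add these equations over the blocks of $u_r$, and use (7) and the envelope theorem. With $D_r=\sum_{B\subseteq J_r}(|B|-1)$, we obtain

$$h_r=-D_r\ell(p_r)-t\,\partial_r\big[\nu(V-C)\big]+O^*(t^2).$$

Put $\gamma=t\kappa/(16U)$. By Propositions 4.2 and 5.1, the middle term equals $\gamma(\partial_rf+O(\eta')+O^*(\kappa))$. Choose $\eta'$, then $\kappa$, then $t$ small enough that the total error is at most $\gamma\eta/2$.

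Finally, $W$ is full and its multipliers are polynomially bounded on $\Omega$. By Proposition 2.2(b), softening with small enough $\tau$ adds an error of at most $\gamma\eta/2$. □

It remains to cancel the multiples of $\ell(p_r)$ and to exclude stationary points near the boundary. One gadget serves both purposes. It reads two streams of bits and emits a one for every second one that it reads.

**Proposition 5.3.** *Let $0<\zeta<1/2$ and $R\ge1$. Let $d$ be even and at least a sufficiently large constant times $\log(1/\zeta)$, and let $\delta\le1/(2d)$. In time polynomial in $d$, $R$ and $\log(1/\delta)$, one can construct a softened chain on $d$ copies of one node whose force satisfies:*

1. *$|h(p)-d\,\ell(p)|\le\zeta$ on $[\frac14,\frac34]$;*
2. *$h(p)\le d\,\ell(p)+\zeta$ on $[\delta,\frac12]$;*
3. *$h(p)\le-R$ on $(0,\delta]$.*

*The last two statements also hold with $-h(1-p)$ in place of $h(p)$.*

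*Proof.* Let $W(z)$ count the triples $a,a',c\in\{0,1\}^d$ in which $a$ and $a'$ each have an odd number of ones and

$$c_{j-1}+a_j+a'_j=2z_j+c_j\qquad(j\in\mathbb Z/d\mathbb Z).$$

This is a chain, whose state records the first carry, the current carry and two parities. Taking $a=a'=z$ shows that every vector of odd weight is in the support, so $W$ is full.

Each pair $a,a'$ has exactly two completions $(c,z)$, and both have $2|z|=|a|+|a'|$. In particular $W(\mathbf0)=W(\mathbf1)=0$. Under $\lambda=2\ell(x)\mathbf1$, the strings $a,a'$ are independent Bernoulli$(x)$ strings conditioned to have odd weight. By cyclic symmetry, every $z_j$ has mean

$$\mu(x)=x\,\frac{1+(1-2x)^{d-1}}{1-(1-2x)^d}.$$

We have $\mu(x)\ge x$ for $x\le\frac12$, and $\mu(1-x)=1-\mu(x)$. On $[\frac18,\frac78]$ we have $\mu(x)-x=O((3/4)^d)$.

Soften the chain to $\tilde W$, and let $\Lambda(p)=h(p)+d\,\ell(p)$ be the sum of its multipliers. It is nondecreasing, being the derivative of the convex term in (2). For small enough $\tau$, Proposition 2.2(b) gives

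$$|\Lambda(\mu(x))-2d\,\ell(x)|\le\zeta/2\qquad(\delta\le x\le1-\delta).$$

Every $p\in[\frac14,\frac34]$ equals $\mu(x)$ for some $x=p+O((3/4)^d)$. This proves the first statement. The second follows from $\Lambda(p)\le\Lambda(\mu(p))$.

For $p\le\delta$, the distribution $\Pr_{\lambda(p)}$ gives the zero vector probability at least $1-dp\ge\frac12$. It gives the unit vector $\mathbf e_j$ probability at most $p$. Since $\tilde W(\mathbf e_j)\ge1$, we get $e^{\lambda_j(p)}\le2p\tilde W(\mathbf0)$. Hence $h(p)\le d\log(2\tilde W(\mathbf0))$. As $\tilde W(\mathbf0)=O^*(\tau)$, this is at most $-R$ for small enough $\tau$. The same arguments apply with zeros and ones exchanged. □

We can now state the main result.

**Theorem 5.4.** *For each $k$ there is a constant $s$ with the following property. Let $f$ be a smooth instance on $[0,1]^k$ such that, for each $r$,*

$$\partial_rf\le-1\ \text{ when }p_r\le\tfrac14,\qquad\partial_rf\ge1\ \text{ when }p_r\ge\tfrac34.\tag{9}$$

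*Let $0<\eta\le\frac12$. In time polynomial in the instance size and $\log(1/\eta)$, one can construct a rational $\gamma>0$ and a model on a $k$-fan, with positive rational potentials and at most $s$ states per node, such that*

1. *$\|\nabla\Phi-\gamma\nabla f\|_\infty\le\gamma\eta$ on $[\frac14,\frac34]^k$;*
2. *$\|\nabla\Phi\|_\infty\ge\gamma/2$ on the rest of $(0,1)^k$.*

*The first conclusion holds without (9).*

*Proof.* Take the chain of Proposition 5.2 with accuracy $\eta/4$. Put $\zeta=\gamma\eta/2$, and choose an even $d\ge\max_rD_r$ large enough for Proposition 5.3. This $d$ is polynomial in the input size and $\log(1/\delta)$. We may therefore fix $\delta$ at the outset, with polynomially many bits, so that $\delta\le1/(2d)$.

Consider the gadget on two copies of $u_r$ that has value 1 when they agree and $\tau_0\in(0,1)$ otherwise. Its two multipliers have a common value $\lambda$, with

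$$\ell(p_r)=\lambda+\log\frac{e^\lambda+\tau_0}{1+\tau_0e^\lambda}.$$

The last term has the sign of $\lambda$. So $|\lambda|\le|\ell(p_r)|$, and on $\Omega$ we have $|2\lambda-\ell(p_r)|\le\tau_0e^{|\lambda|}\le\tau_0/\delta$. Its force is thus $-\ell(p_r)$, up to this error.

Attach $d+1-D_r$ such gadgets to $u_r$. Choose $\tau_0$, and then their softening, so that their total error on $\Omega$ is at most $\gamma\eta/4$.

All potentials so far are positive. By (1), the total force of these gadgets has modulus at most $R-1$ on the whole open cube, for some polynomially large $R$. Attach to each $u_r$ the chain of Proposition 5.3 for this $R$, and call its force $h$. Join all the paths.

On $\Omega$, adding the forces in (1) gives

$$\big|\partial_r\Phi-\gamma\,\partial_rf-\big(h(p_r)-d\,\ell(p_r)\big)\big|\le\gamma\eta/2.$$

The first conclusion follows from Proposition 5.3(1). If $p\in\Omega$ and $p_r<\frac14$, then (9) and Proposition 5.3(2) give $\partial_r\Phi\le\gamma(\eta-1)\le-\gamma/2$. If $p_r<\delta$, then Proposition 5.3(3) gives $\partial_r\Phi\le-1$, whatever the other coordinates are. Large values of $p_r$ are symmetric. □

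## 6 Hardness of Bethe Optimization

We apply the theorem first with one conditioned node. In this section all models have positive rational potentials and a number of states bounded by an absolute constant.

**Proposition 6.1.** *On 1-fans:*

1. *It is NP-hard to decide whether every global minimizer of $F_b$ has $q_{u_1}(1)\le0.4$ or every one has $q_{u_1}(1)\ge0.6$, given that one of these holds.*
2. *It is NP-hard to compute $\min F_b$ within $\varepsilon$, where $\varepsilon$ is written in binary.*
3. *There are models of size polynomial in $m$ with at least $2^m$ local minima.*

*Proof.* A *bump* on an interval is the function $16x^2(1-x)^2$ on $[0,1]$, transported affinely to that interval and extended by zero. Given a Boolean formula in $m$ variables, divide $[0.3,0.4]$ into $2^m$ equal cells indexed by assignments.

Start with $10\operatorname{dist}(p,[0.3,0.7])^2$. Subtract the bump on $[0.6,0.7]$, and subtract twice the bump on every cell whose assignment satisfies the formula. The result $f$ is a smooth instance with $L=2^{O(m)}$, and it satisfies (9).

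Apply Theorem 5.4 with $\eta=\frac12$. All minima of $\Phi$ lie in $[\frac14,\frac34]$, where $\Phi/\gamma-f$ varies by at most $\frac14$.

If the formula is satisfiable, then $\min f=-2$. Every global minimizer of $\Phi$ has $f\le-\frac74$, so it lies in $[0.3,0.4]$. Otherwise $\min f=-1$, and every global minimizer has $f\le-\frac34$, so it lies in $[0.6,0.7]$. This proves the first claim.

In the two cases, $\min\Phi-\Phi(\frac12)$ is at most $-\frac74\gamma$ or at least $-\frac54\gamma$, respectively. Proposition 2.3(b) computes $\Phi(\frac12)$, so the second claim follows.

For a tautology, $\Phi$ is smaller at the center of each cell than at its ends. Each cell then contains a local minimum in its interior. □

For two conditioned nodes we use the following result (Fearnley et al. 2023, Theorem 4.1 and its promise version).

**Theorem 6.2.** *The following problem is CLS-hard. The input consists of $\epsilon$ and $L$ in binary, and arithmetic circuits, evaluable in polynomial time, for a $C^1$ function $g$ on $[0,1]^2$ and its gradient. Both $g$ and $\nabla g$ are promised to be $L$-Lipschitz. The task is to find $x$ such that, for each $r$, $x_r>0$ implies $\partial_rg(x)\le\epsilon$ and $x_r<1$ implies $\partial_rg(x)\ge-\epsilon$.*

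**Proposition 6.3.** *On 2-fans, it is CLS-hard to compute an $\varepsilon$-fixed point of BP, where $\varepsilon$ is written in binary.*

*Proof.* Take an instance of Theorem 6.2. We may assume $\epsilon\le1\le L$ and $g(0)=0$. Put $a=\epsilon/(8L)$. Let $\theta:\mathbb R\to[0,1]$ be the identity on $[a,1-a]$, with $\theta'$ decreasing linearly to zero at 0 and 1 and vanishing beyond them. Define

$$\tilde g(x)=g(\theta(x_1),\theta(x_2))+\frac{L+1}{2a}\sum_r\operatorname{dist}(x_r,[2a,1-2a])^2.$$

Then $\partial_r\tilde g\le-1$ for $x_r\le a$, and $\partial_r\tilde g\ge1$ for $x_r\ge1-a$.

Suppose $\|\nabla\tilde g(x)\|_\infty\le\epsilon/2$. Then $x\in(a,1-a)^2$. Moreover $\partial_rg(x)\le\epsilon/2$ unless $x_r<2a$, and $\partial_rg(x)\ge-\epsilon/2$ unless $x_r>1-2a$. Round the coordinates in these exceptional ranges to 0 and 1, respectively. The gradient changes by at most $3La<\epsilon/2$, so the rounded point solves the instance.

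The function $f(p)=\tilde g(2p-\frac12\mathbf1)$ is a smooth instance satisfying (9). Apply Theorem 5.4 with $\eta=\epsilon/2$. By Proposition 2.3(a), we can choose $\varepsilon$ with polynomially many bits so that the beliefs $p$ of every $\varepsilon$-fixed point satisfy $\|\nabla\Phi(p)\|_\infty<\gamma\epsilon/2$. Such a point lies in $[\frac14,\frac34]^2$ and has $\|\nabla f(p)\|_\infty\le\epsilon$. Hence $x=2p-\frac12\mathbf1$ satisfies $\|\nabla\tilde g(x)\|_\infty\le\epsilon/2$. □

## 7 Discussion

A small condition set bounds the dimension of the nonconvex part of the Bethe problem, but places almost no restriction on its shape. The threshold for finding stationary points lies between one and two binary nodes. Unless every CLS problem is solvable in polynomial time, no efficient choice of condition sets and subproblem solver lets the convex relaxation method reach an $\varepsilon$-fixed point in time polynomial in the model size and $\log(1/\varepsilon)$. This holds on planar graphs of tree-width 3.

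The hard landscapes are exponentially shallow. For global minimization this is unavoidable, by Proposition 3.1, although it still leaves the optimal marginals hard to approximate within a constant. Our constant $s$ is large, and we have not tried to reduce it. We do not know whether the same thresholds hold when the path nodes are binary as well.
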